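# Optimal End-to-End Congestion Control for Links with Log-Concave Multiplicative Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal, Alizadeh and Anderson derived the optimal control law for a time-varying link that reports its capacity to the sender in every round trip. Most senders receive no such report, and learn the capacity only by saturating the link. In this paper, we solve the end-to-end version of their multiplicative model when the per-round change in log capacity has a log-concave density. We show that this partially observed problem is convex in the distribution of the time between saturations. This yields a performance bound for every end-to-end protocol and an exactly optimal control law for discounted cost.

We then determine the price of losing explicit feedback when log capacity has no drift. With per-round standard deviation σ, underutilization u ≥ σ forces a queuing delay of order at least σ³(1−u)/u² round trips. For moderate variation and u ≥ 2σ, this order is tight, whereas explicit feedback makes the delay exponentially small in u/σ. For σ ≪ u ≪ 1 and bounded capacity drops, we identify the sharp constant.

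## 1 Introduction

A sender on a wireless link chooses its rate before it knows the capacity. Guessing too high builds a queue, and guessing too low wastes the link. Goyal, Alizadeh and Anderson [8] made this trade-off precise for *explicit* protocols, which are told the capacity of the previous round trip.

An *end-to-end* protocol sees only acknowledgments. While the link is underutilized, these merely echo the sending rate. The sender must therefore create a queue to measure the link, and each decision changes what it will know later. This difficulty is a central argument for router support [7]. The bound in [8] applies to end-to-end protocols but does not charge them for measurement, so it cannot tell us whether they trail explicit protocols by necessity or because of poor design.

In this paper, we ask two questions. What is the best end-to-end control law? And how much does it lose to explicit feedback? We answer both in the Multiplicative I.I.D. Factors (MIF) model of [8], where a single flow picks one rate per round trip. We assume throughout that the logarithm of the multiplicative factor has a log-concave density. This covers uniform, log-uniform, log-normal and gamma factors.

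### 1.1 Key Findings

**End-to-end control is convex (§4).** We describe a protocol by the distribution of the time between saturated rounds. Every cost that grows with queuing and with underutilization is convex in this distribution (Theorem 1). As a result, a convex program bounds the performance of every protocol (Theorem 2). The optimal control law for discounted cost is

$$s(t)=\Big(C_k\,\mu(t-k)-\frac{Q(t-1)}{T}\Big)^+ .\tag{1}$$

Here $T$ is the base round trip time, $Q$ is the queue size, $k$ is the number of rounds since the link was last saturated, and $\mu(t-k)$ is the capacity measured then. The multipliers $C_k$ come from a convex program. They form one fixed sequence, except after an unusually large backlog (Theorem 3).

**Implicit feedback has an exponential price (§5).** Suppose log capacity has no drift and changes with standard deviation $\sigma$ per round. Every end-to-end protocol with underutilization at most $u$, where $\sigma\le u<1$, has average queuing delay

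$$\bar q\ \ge\ c_1T\,\frac{\sigma^3(1-u)}{u^2},$$

with $c_1>0$ an absolute constant. For moderate variation and $u\ge2\sigma$, this is tight up to a constant factor, while an explicit protocol achieves $\bar q\le4T\sigma e^{-u/(2\sigma)}$ (Theorem 4).

**The trade-off has a sharp constant (§5.2).** For $\sigma\ll u\ll1$, no drift and bounded drops, the least delay is asymptotic to $\kappa^2\beta T\sigma^3/u^2$ (Theorem 5). The universal constant $\kappa$ is the value of a Brownian variational problem, and $\beta$ is the classical overshoot constant of the link's random walk.

## 2 Related Work

**Limits of congestion control.** We take the link model and the metrics from [8]. The square-root formula of Mathis et al. [16] relates loss to throughput for one protocol, whereas our bounds cover all protocols. Karp et al. [11] study probing for a bandwidth that is fixed or adversarially changing. Agarwal et al. [1] prove trade-offs on adversarial paths. Our link is stochastic.

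**Tracking with censored observations.** Our feedback model also arises in inventory control with partially observed demand [2]. The closest work is by Mansourifard, Javidi and Krishnamachari [15], who consider general finite Markov chains. They represent a policy by its actions between full observations and describe those actions by percentiles. We use both ideas. Their exact algorithm takes exponential time, so they turn to heuristics. To our knowledge, the convexity we prove for log-concave random walks is new. Changes of variables have revealed convexity in other inventory problems [6].

**Pricing against a moving value.** Paes Leme et al. [17] show that pricing against a random walk with step $\epsilon$ loses $\epsilon^{2/3}$ per round, up to logarithms. The same diffusive balance underlies our exponent. In their problem, however, every overshoot loses the whole sale. Here a small overshoot is cheap, and the main difficulty is to prove that no protocol can keep its overshoots small.

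**Probabilistic tools.** Our comparison of distributions is a form of the dispersive order. Its preservation under log-concave convolution is classical [10, 13]. Comparing steepness with a travelling wave goes back to [12]. Recovering a boundary from its hitting-time distribution is the inverse first-passage problem [4].

## 3 Preliminaries

**Model.** Time proceeds in rounds of length $T$. The capacity follows $\mu(t)=\mu(t-1)X_t$, with $X_t$ I.I.D. We assume that $\log X$ has a log-concave density $f$, known to the sender, with standard deviation $\sigma$. The support of $X$ has endpoints $X_{\min}\ge0$ and $X_{\max}\le\infty$.

The sender picks a rate $s(t)\ge0$. The *load* is $a(t)=s(t)+Q(t-1)/T$. The queue is $Q(t)=T(a(t)-\mu(t))^+$, with $Q(0)=0$.

**Metrics.** The queuing delay and underutilization of [8] are functions of the *gap* $G=\log(\mu(t)/a(t))$:

$$q=T(e^{-G}-1)^+,\qquad U=(1-e^{-G})^+ .$$

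We write $\bar q=\limsup_n\frac1n\sum_{t\le n}E\,q(t)$, and define $\bar U$ in the same way.

**Algorithms.** An explicit protocol sees all past capacities. We study a smaller class.

**Definition 1.** A protocol is *end-to-end* if $s(t)$ depends only on $\mu(0)$, an independent random seed, and the delivered rates $\min(a(i),\mu(i))$ for $i<t$.

Call round $t$ *saturated* if $a(t)\ge\mu(t)$, and count time 0 as saturated. Ties have probability zero, so the sender recognizes a saturated round and learns its capacity. Each saturated time $t_0$ starts a *cycle*, which consists of the following rounds up to and including the next saturated one. Round $t_0+k$ has *age* $k$.

In an unsaturated round, the delivered rate equals the load. Hence the seed and the history at $t_0$ fix all loads of the cycle, say $a(t_0+k)=\mu(t_0)e^{b_k}$. We call $b=(b_1,b_2,\dots)$ the *curve* of the cycle. It is independent of the random walk $W_k=\log(\mu(t_0+k)/\mu(t_0))$.

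For any curve with values in $[-\infty,\infty]$, possibly random but independent of $W$, define

$$G_k=W_k-b_k,\qquad \tau=\inf\{k\ge1:G_k\le0\},$$
$$S_k=P(\tau>k),\qquad \nu_k(\cdot)=P(G_k\in\cdot\,,\ \tau\ge k).$$

We call $S$ the *survival sequence* of the curve.

**Facts about log-concavity.** Marginals and convolutions of log-concave functions are log-concave [18]. If $Z$ has a log-concave density, mean 0 and variance 1, then [14, §5]

$$\text{its density is at most }1,\qquad P(Z\le0)\ge1/e,\qquad P(|Z|>y)\le e^{1-y}.\tag{2}$$

## 4 End-to-End Control as a Convex Problem

We first prove the convexity property (§4.1). We then derive a performance bound (§4.2), ask when it can be reached (§4.3), and find the optimal control law (§4.4).

### 4.1 Convexity

Let $\mathcal S$ be the set of sequences $1=S_0\ge S_1\ge\dots\ge0$. It is convex, and compact under pointwise convergence.

Each $S\in\mathcal S$ is the survival sequence of a deterministic *quantile curve* $b^S$. To construct it, let $F_1$ be the distribution function of $f$, and put

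$$F_{k+1}=\big(F_k-(S_{k-1}-S_k)\big)^+*f .$$

Set $b^S_0=0$. If $S_{k-1}>0$, then $F_k$ rises continuously and strictly from 0 to $S_{k-1}$ on the interval

$$[\,b^S_{k-1}+\log X_{\min},\ k\log X_{\max}\,]\subseteq[-\infty,\infty].$$

Let $b^S_k$ be the unique point of this interval where $F_k=S_{k-1}-S_k$. If $S_{k-1}=0$, the choice of $b^S_k$ is irrelevant. For this curve, $F_k(x)=P(W_k\le x,\tau\ge k)$. We write $\nu^S_k$ for its gap measures.

A *cost* is a function $c:[-\infty,\infty]\to[0,\infty]$ that is nonincreasing on $[-\infty,0]$, nondecreasing on $(0,\infty]$, and continuous at $\pm\infty$. Both $q$ and $U$ are costs.

**Theorem 1.** *In the MIF model with log-concave $f$, for every cost $c$ and every age $k$:*

*(a) Every random curve with survival sequence $S$ satisfies $\int c\,d\nu_k\ge\int c\,d\nu^S_k$.*

*(b) The map $S\mapsto\int c\,d\nu^S_k$ is convex and lower semicontinuous on $\mathcal S$.*

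Thus, once we fix when saturations occur in distribution, a single curve minimizes both queuing and underutilization at every age.

#### 4.1.1 Proof

Let $F$ and $H_i$ be nonnegative nondecreasing functions on $\mathbb R$, extended to $\pm\infty$ by limits. The $H_i$ are uniformly bounded. The index $i$ ranges over a finite measure space, and $\langle\cdot\rangle$ denotes integration over $i$. We say $F$ is *steeper* than the family $(H_i)$ if

$$F(x)>\langle H_i(y_i)\rangle\ \Longrightarrow\ F(x+d)\ge\langle H_i(y_i+d)\rangle\tag{3}$$

for all real $x$, all $d>0$ and all measurable choices of $y_i\in[-\infty,\infty]$. Each member of the family may be shifted separately, which is what lets the relation survive the removal of mass.

**Lemma 1.** *Let $F$ be steeper than $(H_i)$.*

*(i) (Cutting.) For any $b_i$, let $p=\langle H_i(b_i)\rangle$. Then $(F-p)^+$ is steeper than the family $(H_i-H_i(b_i))^+$.*

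*(ii) (Convolving.) If $F*f$ is finite, it is steeper than $(H_i*f)$.*

*Proof.* (i) Suppose $(F(x)-p)^+>\langle(H_i(y_i)-H_i(b_i))^+\rangle$. Then $F(x)>\langle H_i(\max(y_i,b_i))\rangle$. By (3),

$$F(x+d)\ge\langle H_i(\max(y_i,b_i)+d)\rangle\ge p+\langle(H_i(y_i+d)-H_i(b_i))^+\rangle .$$

(ii) Fix $x$ and $(y_i)$, and let $D(z)=F(x+z)-\langle H_i(y_i+z)\rangle$. By (3), $D(z)<0<D(z')$ implies $z<z'$. For such a pair, log-concavity gives

$$f(-z)f(d-z')\ge f(-z')f(d-z).$$

Multiply by $D^-(z)D^+(z')$ and integrate. With $g_\pm=D^\pm*f$, we get $g_-(0)g_+(d)\ge g_+(0)g_-(d)$. Therefore $g_+(0)>g_-(0)$ implies $g_+(d)\ge g_-(d)$. This is (3) for the convolved functions. ∎

We now prove (a). Let $i$ index the realizations $(b_{i,k})_k$ of the random curve, and let $H_{i,k}(x)=P(W_k\le x,\tau\ge k\mid i)$. Then

$$H_{i,k+1}=(H_{i,k}-H_{i,k}(b_{i,k}))^+*f,\qquad\langle H_{i,k}(b_{i,k})\rangle=S_{k-1}-S_k .$$

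The unit step function is steeper than a probability mixture of its own copies. Convolving once, and then alternately cutting and convolving, shows that $F_k$ is steeper than $(H_{i,k})$ for every $k$.

Assume $S_{k-1}>0$, since otherwise both measures vanish. Put $p=S_{k-1}-S_k$ and fix $d>0$. If $p<S_{k-1}$, every real $x>b^S_k$ has $F_k(x)>p$. Apply (3) with $y_i=b_{i,k}$ and let $x\downarrow b_k^S$ to get

$$\nu^S_k[-\infty,d]\ge\nu_k[-\infty,d].$$

This is trivial if $p=S_{k-1}$. Likewise, if $p>0$, every real $x<b^S_k$ has $F_k(x)<p$. The contrapositive of (3), with $x\uparrow b^S_k$, gives

$$\nu^S_k[-\infty,-d]\le\nu_k[-\infty,-d].$$

This is trivial if $p=0$. Both measures put mass $p$ on $[-\infty,0]$ and mass $S_k$ on $(0,\infty]$. On each side, then, $|G_k|$ is stochastically smaller under $\nu_k^S$. This proves (a).

For convexity, apply (a) to the random curve that equals $b^S$ with probability $\theta$ and $b^{S'}$ otherwise. Its survival sequence is $\theta S+(1-\theta)S'$.

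For semicontinuity, note that $F_k$ depends continuously on $S$ in the supremum norm. By induction and the uniqueness in its definition, $b^S_k$ is continuous wherever $S_{k-1}>0$. Hence $\nu^S_k[-\infty,d]$ is continuous in $S$ for every real $d$. The measure $\nu_k^S$ has no finite atoms, so $\nu^S_k\{c>t\}$ is continuous too. Integrate over $t>0$ and apply Fatou's lemma. ∎

### 4.2 Performance Bound

Define the expected length, total delay and total underutilization of a cycle:

$$|S|=\sum_{k\ge0}S_k,\qquad\mathcal Q(S)=\sum_{k\ge1}\int q\,d\nu^S_k,\qquad\mathcal U(S)=\sum_{k\ge1}\int U\,d\nu^S_k .$$

**Theorem 2.** *In the MIF model with log-concave $f$, for every end-to-end protocol there are $S\in\mathcal S$ with $|S|<\infty$ and $p\in[0,1/|S|]$ such that*

$$\bar q\ge p\,\mathcal Q(S),\qquad\bar U\ge p\,\mathcal U(S)+1-p|S|,\tag{4}$$

*where $0\cdot\infty=0$. Both right-hand sides are convex in the variables $(pS_k)_{k\ge0}$, so the region allowed by (4) is convex.*

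*Proof.* See Appendix A.1. ∎

Here $p$ is the frequency of saturated rounds, and $1-p|S|$ is the fraction of time in which the sender is effectively silent.

### 4.3 Can a Sender Reach the Bound?

The only obstacle is the one found in [8]: the backlog may exceed the load prescribed for the next round.

**Proposition 1.** *Let $X_{\min}>0$. Let $b$ be a real-valued curve with $E\tau<\infty$, and put $C_k=e^{b_k}$ and $C_0=1$. Suppose that at every reachable age $k$,*

$$C_k\le X_{\min}(1+C_1)\,C_{k-1}.\tag{5}$$

*Then a sender can follow $b$ in every cycle. If $b=b^S$, equality in (4) is attained for every $p\le1/|S|$.*

*Proof.* In a round $t$ of age $k$, we have $\mu(t)\ge X_{\min}C_{k-1}\mu(t-k)$. By (5), $Q(t)/T\le C_1\mu(t)$, so the first rate of the next cycle is nonnegative. Later rounds of a cycle begin with an empty queue. The renewal-reward theorem gives equality in (4) for $p=1/|S|$. For smaller $p$, run this protocol with probability $p|S|$ and stay silent otherwise. ∎

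For $k=1$, condition (5) is the condition in [8, Proposition 1].

### 4.4 Optimal Control Law

What should the sender do when (5) fails? We use the discounted objective of [8],

$$J=E\sum_{t\ge1}\gamma^{t-1}\big(w\,q(t)+U(t)\big),\qquad w>0,\quad0<\gamma<1 .$$

Let $V(y)$ be the infimum of $J$ over end-to-end protocols that start with a known backlog $q(0)=Ty$. By scaling, it does not depend on $\mu(0)$. Let $c_V$ equal $U$ on positive gaps and $wq+\gamma V(q/T)$ on all other gaps.

**Theorem 3.** *In the MIF model with log-concave $f$, a control law of the form (1) minimizes $J$ among all end-to-end protocols. The multiplier $C_1$ is a constant. The later multipliers depend only on $y=q(t-k)/T$, and are the same for all $y\le C_1$. For $y\le X_{\max}$, the cycle follows the quantile curve of a solution to the convex program*

$$V(y)=\min\Big\{\sum_{k\ge1}\gamma^{k-1}\int c_V\,d\nu^S_k\ :\ S\in\mathcal S,\ S_1\le P(X>y)\Big\}.\tag{6}$$

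*Proof.* A sender with a smaller backlog can reproduce the loads of one with a larger backlog. So $V$ is nondecreasing and $c_V$ is a cost. By Theorem 1(b), the objective in (6) is convex and lower semicontinuous, and the minimum is attained.

Take any protocol and condition on the end of its first cycle. Its cost is at least $\sum_k\gamma^{k-1}\int c_V\,d\nu_k$. The constraint $s(1)\ge0$ gives $b_1\ge\log y$, and hence $S_1\le P(X>y)$. By Theorem 1(a), $V(y)$ is at least the minimum in (6).

Let $S^*$ minimize the objective over all of $\mathcal S$, and put $C_k=\exp(b_k^{S^*})$. We choose a curve for each $y$.

- If $y\le C_1$, then $S^*$ solves (6), and its first load is feasible.
- If $C_1<y\le X_{\max}$, move any solution of (6) along the segment toward $S^*$ until $S_1=P(X>y)$. By convexity it remains a solution. Its curve has $b_1=\log y$, so the sender is silent for one round.
- If $y>X_{\max}$, the next round is saturated whatever the sender does. Silence minimizes $c_V$.

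The solutions can be chosen measurably in $y$, because we minimize a lower semicontinuous function over compact sections of a closed set [3, Proposition 7.33]. A solution of finite cost uses only finite loads. Where the minimum is infinite, any feasible curve will do.

Use these curves in every cycle. This is the law (1). From each $y$, the expected cost of one cycle plus the discounted value of $V$ at its end is at most $V(y)$. Iterating, and using $V\ge0$, bounds the cost of any number of cycles by the one-cycle value. Monotone convergence gives $J\le V(y)$ and equality in (6). ∎

The dynamic program over the sender's beliefs thus reduces to a Bellman equation in one scalar, with a convex minimization at each step.

## 5 The Price of Implicit Feedback

In this section $X=e^{\sigma Z}$, where $Z$ is log-concave with mean 0 and variance 1. We measure $W_k$, $b_k$ and $G_k$ in units of $\sigma$. Thus $f$ now denotes the density of $Z$, and $C_k=e^{\sigma b_k}$.

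Let $q_{\rm e2e}(u)$ be the infimum of $\bar q$ over end-to-end protocols with $\bar U\le u$. Define $q_{\rm exp}(u)$ in the same way for explicit protocols.

### 5.1 Performance Bound

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ such that the following hold for every such $Z$.*

*(a) If $\sigma\le u<1$, then $q_{\rm e2e}(u)\ge c_1T\sigma^3(1-u)/u^2$.*

*(b) If $\sigma\le1/4$, $X_{\min}\ge3/4$ and $2\sigma\le u<1$, then*

$$q_{\rm e2e}(u)\le c_2T\,\frac{\sigma^3(1-u)}{u^2},\qquad q_{\rm exp}(u)\le4T\sigma e^{-u/(2\sigma)}.$$

The proof rests on two limits that hold for every curve, however irregular. A cycle cannot spend long near the capacity, and it cannot reliably end with a tiny queue.

Let the *overshoot* be $O=-G_\tau$, with $O=0$ if $\tau=\infty$. Let $\Xi$ be the first positive value of the walk $-W$, and put

$$\beta=\frac{E\,\Xi^2}{2E\,\Xi}.$$

By the renewal theorem [5, Chapters XI–XII], $\beta$ is the mean of the limiting overshoot distribution for a distant flat curve.

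**Lemma 2.** *There is an absolute constant $A$ such that every deterministic curve with values in $[-\infty,\infty)$ satisfies:*

*(a) $\sum_kP(G_k\le y,\ \tau\ge k)\le A(1+y)^2$ for all $y\ge0$.*

*(b) $E\,O\ge\big(P(\tau<\infty)-\tfrac12\big)/A$.*

*(c) $E\,O\ge\beta\,P(K_0\le\tau<\infty)-\varepsilon$ for every $\varepsilon>0$, where $K_0$ depends only on $\varepsilon$ and $f$.*

*Proof.* See Appendix B.1. ∎

*Proof of Theorem 4(a).* Fix a protocol and silence it after round $n$. Let $N_n$ be the expected number of cycles that start before time $n$, and let $p=\limsup N_n/n$. At most one cycle is infinite, and each completed cycle incurs delay at least $T\sigma O$. Summing Lemma 2(b) over cycles gives $\sum_{t\le n}E\,q(t)\ge T\sigma(N_n/2-1)/A$. Therefore

$$p\le2A\,\bar q/(T\sigma).\tag{7}$$

By Lemma 2(a), the long-run fraction of rounds with gap at most $y$ is at most $Ap(1+y)^2$.

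Suppose $u\le1/4$. By Markov's inequality, asymptotically at least half of all rounds have $U\le2u$, and hence gap at most $4u/\sigma$. So $1/2\le25Ap\,u^2/\sigma^2$.

Suppose $u>1/4$. Since $1-U=\int_0^\infty\mathbf 1\{G\le y\}\,\sigma e^{-\sigma y}dy$, we get $1-u\le5Ap/\sigma^2$.

In both cases, (7) completes the proof. ∎

*Proof of Theorem 4(b).* First let $u\le1/2$. Put $h=u/(2\sigma)\ge1$ and use the *sawtooth* $b_k=-h+k/h$. It satisfies (5), because $e^{1/4}\le\frac34(1+e^{-1/4})$.

With $G_0=h$, the gap is a random walk with drift $-1/h$. So $E\tau<\infty$, and Wald's identity gives $E\tau\ge h^2$. Also,

$$0\le E\,G_{\min(\tau,j)}^2=h^2+E\sum_{0\le k<\min(\tau,j)}\big(1+h^{-2}-2G_k/h\big).$$

Letting $j\to\infty$ gives $E\sum_{k<\tau}G_k\le\frac32h\,E\tau$. Hence $\bar U\le\frac32\sigma h\le u$.

Given the previous gap, saturation means $-Z\ge r$ for some $r>-1$, and then $O=-Z-r$. The tail function of $-Z$ is log-concave, so by (2),

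$$P(O>y)\le\frac{P(-Z>y-1)}{P(-Z>-1)}\le e^{3-y}.$$

It follows that $E(e^{\sigma O}-1)\le27\sigma$, and so $\bar q\le108\,T\sigma^3/u^2$. For $u>1/2$, run the protocol for $u=1/2$ with probability $2(1-u)$ and stay silent otherwise.

With explicit feedback, use the load $a(t)=e^{-u/2}\mu(t-1)$, as in [8]. It is feasible because $Q(t)/T\le\mu(t)/3$. It gives $\bar U\le u/2+\sigma EZ^+\le u$. By (2),

$$\bar q\le T\int_0^\infty\sigma e^{\sigma y}\,e^{1-y-u/(2\sigma)}\,dy\le4T\sigma e^{-u/(2\sigma)}.\qquad∎$$

### 5.2 What Is the Exact Constant?

Let $B$ be a standard Brownian motion. Call $b:[0,\infty)\to\mathbb R$ *admissible* if it is Lipschitz, has $b(0)<0$, and is eventually linear with positive slope. Define

$$\tau_b=\inf\{t:B_t\le b(t)\},\qquad I_b=E\int_0^{\tau_b}(B_t-b(t))\,dt,\qquad\kappa=\inf_{b\text{ admissible}}\frac{I_b}{(E\tau_b)^{3/2}}.$$

**Theorem 5.** *Fix a log-concave $Z$ with mean 0 and variance 1. As $u\to0$ and $\sigma/u\to0$,*

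$$q_{\rm e2e}(u)\ge(1-o(1))\,\kappa^2\beta\,T\,\frac{\sigma^3}{u^2}.$$

*If $Z$ is bounded below, the two sides are asymptotically equal. The universal constant satisfies $8/27\le\kappa^2<1$.*

The lower bound needs a Brownian approximation that is uniform over all curves. Put $\alpha=4/(27\kappa^2)$.

**Lemma 3.** *For every $\varepsilon>0$ there are $\delta,R>0$ such that, for all sufficiently large integers $m$, every deterministic curve with values in $[-\infty,\infty)$ and every $n$,*

$$E\sum_{1\le k<\tau,\ k\le n}\Big(1-\min\big(G_k/\sqrt m,\ R\big)\Big)\le m\big(\alpha P(\tau>\delta m)+\varepsilon\big).$$

*Proof.* See Appendix B.3. ∎

*Proof of Theorem 5.* Appendix B.2 proves the bounds on $\kappa$.

*Lower bound.* Fix $\varepsilon$ and take $m=\lceil(3u/(2\sigma))^2\rceil$. Since $\sigma\sqrt m\to0$, we have, uniformly in $G$,

$$U\ge(1-o(1))\,\sigma\sqrt m\,\min(G^+/\sqrt m,\ R).$$

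So if $\bar U\le u$, the long-run average of $1-\min(G^+/\sqrt m,R)$ is at least $1/3-o(1)$.

Silence the protocol after round $n$, and define $N_n$ and $p$ as before. Let $N'_n$ be the expected number of those cycles that are longer than $\delta m$, and let $p'=\limsup N'_n/n$. Sum Lemma 3 over cycles, adding 1 for each saturated round. This gives

$$1/3-o(1)\le p+m(\alpha p'+\varepsilon p).$$

Once $\delta m\ge K_0$, summing Lemma 2(c) gives $\bar q/(T\sigma)\ge\beta p'-\varepsilon p$. Combining these two inequalities with (7),

$$1/3-o(1)\le m\Big(\frac{\alpha}{\beta}+O(\varepsilon)\Big)\frac{\bar q}{T\sigma}.$$

Since $1/(3\alpha m)\sim\kappa^2\sigma^2/u^2$ and $\varepsilon$ is arbitrary, the lower bound follows.

*Upper bound.* Let $Z\ge-z_0$. Fix an admissible $b$ and use the curve $b_k=\sqrt m\,b(k/m)$. Brownian motion crosses a Lipschitz curve as soon as it touches it, so Donsker's theorem gives

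$$E\tau\sim m\,E\tau_b,\qquad E\sum_{1\le k<\tau}G_k\sim m^{3/2}I_b .$$

To justify convergence of the expectations, note that for $k\ge Lm$ and large $L$, the eighth moment of $W_k$ gives $P(\tau>k)=O((m/k)^4)$. Then $E[G_k;\tau>k]=O(\sqrt k\,(m/k)^2)$. These ages contribute $O(mL^{-3})$ and $O(m^{3/2}L^{-1/2})$ to the two sums. The rescaled sums over earlier ages have bounded second moments.

Next, $E\,O\to\beta$. For large $m$, the gap falls by at most $z_0+1$ per round, so $O\le z_0+1$. Fix a large $h$. When the gap first falls below $h$, it lies in $[h-z_0-1,h]$. Its later increments are shifts of $Z$ by $O(m^{-1/2})$, and so converge to $Z$ in total variation. The unshifted walk descends by $h$ in almost surely finite time. Hence the overshoot law approaches that of a flat curve at distance between $h-z_0-1$ and $h$. Now let $h\to\infty$ and use the renewal theorem.

Take the largest $m$ with $(1+\varepsilon)\sigma\sqrt m\,I_b/E\tau_b\le u$. Eventually (5) holds, because $X_{\min}\to1$, $C_1\to1$ and $C_k/C_{k-1}\le1+o(1)$ uniformly in $k$. The renewal-reward theorem then gives $\bar U\le u$ and

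$$\bar q\sim\frac{T\sigma\beta}{m\,E\tau_b}\sim(1+\varepsilon)^2\,\frac{I_b^2}{(E\tau_b)^3}\,\beta T\,\frac{\sigma^3}{u^2}.$$

Take the infimum over $b$ and $\varepsilon$. ∎

## 6 Implications

**Explicit versus implicit feedback.** On a driftless link with $\sigma<1$, Theorem 4(a) shows that an end-to-end protocol with $\bar q=0$ must have $\bar U=1$. An explicit sender can use the load $X_{\min}\mu(t-1)$, never build a queue, and still use at least a fraction $X_{\min}$ of the link. Within this model, no endpoint design can close the gap.

**Keep a clock and one measurement.** The optimal sender needs only the capacity and backlog at the last saturation, and the time since then. This is close to the design of CUBIC [9], which sets its window by the time since the last congestion event. Theorem 3 supplies the optimal growth function.

**Back off gradually.** In the regime where Theorem 5 is tight, the sawtooth's underutilization is asymptotically $1/\kappa<1.84$ times the optimum at equal delay. It is strictly suboptimal. Just after a measurement the sender is nearly certain of the capacity, so an abrupt backoff wastes the link (Appendix B.2).

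## 7 Discussion

**The role of log-concavity.** Theorem 1 needs this assumption. Suppose $f$ is positive and continuous, and take $k=1$ and $c=\mathbf 1\{G>d\}$ with $d>0$. The derivative of the cost in $S_1$ is $f(b_1+d)/f(b_1)$. Convexity forces this ratio to be nonincreasing in $b_1$ for every $d$, which is log-concavity.

**Limits of the analysis.** As in [8], the sender picks one rate per round trip. This excludes packet-pair probes and other measurements on shorter time scales. We have not treated state-dependent links, competing flows or an unknown $f$, and we have not evaluated the law on traces. We do not know a closed form for $\kappa$.

## 8 Conclusion

We studied end-to-end congestion control when log capacity is a random walk with log-concave steps. The problem is convex in the distribution of the time between saturations, which gives a performance bound and an optimal control law. On driftless links with moderate variation, the need to measure the link replaces the exponential trade-off of explicit feedback with a polynomial one.

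## Appendix A: Proofs for the Convex Formulation

### A.1 Proof of Theorem 2

Let $N_n$ be the expected number of cycles that start before time $n$. Define a random curve whose probability of lying in a set is the expected number of these cycles with curve in that set, divided by $N_n$. Let $S^n$ be its survival sequence. Each curve is independent of the subsequent walk. So, by Theorem 1(a), the expected total cost of these cycles at age $k$ is at least $N_n\int c\,d\nu_k^{S^n}$.

Pass to a subsequence along which $N_n/n\to p$ and $S^n\to S$. Fix $K$. The first $K$ rounds of these cycles are distinct and occur by time $n+K$. By semicontinuity,

$$p\sum_{k<K}S_k\le1,\qquad\bar q\ge p\sum_{k\le K}\int q\,d\nu^S_k .$$

Now consider the rounds $t\le n$ of age greater than $K$. At most $n/K$ of them are saturated. The load in such a round is fixed by the seed and the link history up to time $t-K$. The increment $\log(\mu(t)/\mu(t-K))$ is independent of these, and by (2) its density is at most $1/(\sigma\sqrt K)$. Hence

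$$E\big[e^{-G(t)};\ G(t)>0,\ \text{age}>K\big]\le1/(\sigma\sqrt K).$$

Adding the utilization $1-U$ over all ages gives

$$1-\bar U\le p\sum_{k\le K}\Big(S_{k-1}-\int U\,d\nu^S_k\Big)+\frac1K+\frac1{\sigma\sqrt K}.$$

Let $K\to\infty$ to obtain (4). If $p=0$, then $\bar U=1$, and any $S$ with $|S|<\infty$ will do.

Finally, $p\mathcal Q(S)$ and $p\,\mathcal U(S)$ are perspectives of convex functions, and $p|S|$ is linear in $(pS_k)$. ∎

## Appendix B: Proofs for the Price of Implicit Feedback

### B.1 Proof of Lemma 2

We compare all ages of the cycle at once with a travelling wave.

**Step 1: The wave.** For $\theta\in(0,1/2]$, let $v=\theta^{-1}\log Ee^{-\theta Z}$. By (2), $v=O(\theta)$ with an absolute constant. Fix an absolute $\theta_0\le1/2$ such that $v\le1/100$ for $\theta\le\theta_0$, and consider only such $\theta$.

Let $Y$ have density $e^{\theta y}f(-y-v)$, and let $\Sigma_j$ be a random walk with steps $Y$. The strictly convex function $s\mapsto\log Ee^{s(-Z-v)}$ vanishes at $0$ and $\theta$, so $EY>0$. Define

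$$\pi(x)=P(x+\Sigma_j>0\text{ for all }j\ge1),\qquad\Lambda(x)=\frac{\int_{-\infty}^xe^{\theta z}\pi(z)\,dz}{\int_{-\infty}^0e^{\theta z}\pi(z)\,dz}.$$

The function $\pi$ is nondecreasing, with $\pi(0)>0$. It is log-concave, being a limit of marginals of log-concave functions. Conditioning on the first step gives

$$e^{\theta x}\pi(x)=\int_0^\infty e^{\theta z}\pi(z)f(x-z-v)\,dz,\quad\text{and hence}\quad(\Lambda-1)^+*f=\Lambda(\cdot+v).\tag{8}$$

By (2), $P(Y>0.1)\ge P(Z<-0.11)\ge1/4$. So $\pi(-0.1)\ge\pi(0)/4$, and log-concavity gives $\pi(0.1)\le4\pi(0)$. Stopping the walk when it first falls to $-x$ or below shows that $\pi(x+y)\le\pi(x)+\pi(y)$ for $x,y\ge0$. The denominator of $\Lambda$ is at least $\pi(0)/50$. Therefore

$$\Lambda'(x)\le50\quad(x\le0),\qquad\Lambda'(x)\le200(1+10x)e^{\theta x}\quad(x\ge0).\tag{9}$$

**Step 2: The wave absorbs slowly growing functions.** Call a bounded, nonnegative, nondecreasing $H$ *slow* if $H(y+d)\le e^{\theta d}H(y)$ for all $y$ and all $d>0$. Let $F=M\Lambda$ with $M>0$. We claim that if $F$ is steeper than a finite family (with counting measure), it remains so when a slow $H$ is added.

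Suppose $F(x)>\sum_iH_i(y_i)+H(y)$. Choose $x'\le x$ with $F(x')=F(x)-H(y)$. By (3), $F(x'+d)\ge\sum_iH_i(y_i+d)$. Since $\pi$ is nondecreasing,

$$F(x+d)-F(x'+d)\ge e^{\theta d}\big(F(x)-F(x')\big)\ge H(y+d).$$

Adding these two inequalities proves the claim.

**Step 3: The comparison.** Fix $K\ge1$ and put

$$H_k(x)=P(W_k\le x,\tau\ge k),\qquad\eta=\frac1{\theta\sqrt K},\qquad M=\eta+P(K\le\tau<\infty).$$

By (2), $H_K'\le1/\sqrt K=\theta\eta$, so $H_K+\eta$ is slow. We show by induction on $j$ that $M\Lambda$ is steeper than $(H_K+\eta,H_{K+1},\dots,H_j)$. The case $j=K$ is Step 2 applied to the empty family.

For the induction step, add the constant function $P(j<\tau<\infty)$, which is slow. Cut the member of age $k$ at $b_k$, and cut the constant function anywhere. The total removed is exactly $M$. Now convolve with $f$. By Lemma 1 and (8), a translate of $M\Lambda$ is steeper than $(H_{K+1},\dots,H_{j+1})$, and therefore so is $M\Lambda$. Adding $H_K+\eta$ completes the induction.

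Let

$$\Gamma(x)=\eta+\sum_{k\ge K}P(G_k\le x,\tau\ge k),$$

and let $\Gamma_j$ be the partial sum up to age $j$. Then $\Gamma_j(0)\uparrow M$. The function $\Lambda$ is strictly increasing near 0, so for $\varepsilon>0$ and large $j$ we have $M\Lambda(-\varepsilon)<\Gamma_j(0)<M\Lambda(\varepsilon)$. Apply (3) and its contrapositive, then let $j\to\infty$ and $\varepsilon\to0$. For all $y\ge0$, we get

$$\Gamma(y)\le M\Lambda(y),\qquad\Gamma(-y)\ge M\Lambda(-y).\tag{10}$$

**Step 4: Parts (a) and (b).** For (a), it suffices to treat $y\ge1/\theta_0$. Take $\theta=1/y$ and $K=\lceil y^2\rceil$, so that $M\le2$. By (9) and (10), the sum in (a) is at most $K+2\Lambda(y)=O(y^2)$.

For (b), take $\theta=\theta_0$ and $K=1$. Then

$$P(O<y,\ \tau<\infty)=M-\Gamma(-y)\le50(1+1/\theta_0)\,y .$$

Choose $y$ so that the right side is $1/2$. Then $E\,O\ge y\,(P(\tau<\infty)-1/2)$.

**Step 5: Part (c).** By (10),

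$$P(O\ge y,\ K\le\tau<\infty)\ge P(K\le\tau<\infty)\,\Lambda(-y)-\eta.\tag{11}$$

Let $\Xi_\theta$ be the first positive value of $\Sigma$. Split the walk at the time $n$ where $\min_{j\ge1}\Sigma_j$ is attained, and reverse its first $n$ steps. For $y\ge0$, this gives

$$\pi(-y)=\pi(0)\sum_{n\ge1}P(\Sigma_1,\dots,\Sigma_{n-1}<0,\ \Sigma_n>y)=\pi(0)\,P(\Xi_\theta>y).$$

As $\theta\to0$, $Y\to-Z$ in total variation. The walk $-W$ becomes positive in finite time, so $P(\Xi_\theta>y)\to P(\Xi>y)$. These tail functions are log-concave, so for small $\theta$ they share an exponential bound. By dominated convergence,

$$\int_0^\infty\Lambda(-y)\,dy=\frac{\int_0^\infty ye^{-\theta y}P(\Xi_\theta>y)\,dy}{\int_0^\infty e^{-\theta y}P(\Xi_\theta>y)\,dy}\longrightarrow\beta .$$

Choose $\theta$ and $y_0$ with $\int_0^{y_0}\Lambda(-y)\,dy\ge\beta-\varepsilon/2$. Then choose $K=K_0$ with $\eta y_0\le\varepsilon/2$, and integrate (11) over $[0,y_0]$. ∎

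### B.2 The Brownian Constant

Let $b$ be admissible, with ratio $r=I_b/(E\tau_b)^{3/2}$. Brownian scaling preserves $r$ and can give $E\tau_b$ any positive value. Since $\max_x(x-rx^{3/2})=4/(27r^2)$, we have $\alpha=\sup_b(E\tau_b-I_b)$.

From a gap $x$, a line of slope $v>0$ is hit after expected time $x/v$. By Itô's formula, the expected integral of the gap until then is $x^2/(2v)+x/(2v^2)$. Both quantities vanish as $v\to\infty$. Extending a curve by a steep line therefore shows that

$$E\int_0^{\min(\tau_b,\ell)}\big(1-B_t+b(t)\big)\,dt\le\alpha\tag{12}$$

for every Lipschitz $b$ on a finite interval $[0,\ell]$. If $b(0)\ge0$, the left side is zero.

**Upper bound on $\kappa$.** The line $b(t)=t-1$ has $E\tau_b=I_b=1$. Add to it a triangular bump of height $1/2$ on $[0,\varepsilon]$. The probability of a hit before time $\varepsilon$ is $o(\varepsilon)$. So $I_b$ falls by at least $\varepsilon/4-o(\varepsilon)$, while $E\tau_b$ falls by only $o(\varepsilon)$. Hence $\kappa<1$.

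**Lower bound on $\kappa$.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and write $P(\tau_b>t)=\Phi(z)$. If $B_s-ys/t>b(s)$ on $[0,t]$, with $y\ge0$, then $\tau_b>t$ and the gap at time $t$ exceeds $y$. By the Cameron–Martin formula and the Neyman–Pearson lemma, this event has probability at least $\Phi(z-y/\sqrt t)$. Thus

$$E[1-B_t+b(t);\ \tau_b>t]\le\Phi(z)-\sqrt t\int_{-\infty}^z\Phi\ \le\ \int_{\mathbb R}(\phi-\sqrt t\,\Phi)^+ .$$

Integrating over $t$ gives $\alpha\le\frac13\int\psi^2\phi$, where $\psi=\phi/\Phi$. A standard normal conditioned to lie below $z$ has variance $1-z\psi-\psi^2\ge0$. So $\psi\le(\sqrt{z^2+4}-z)/2$, and $\int\psi^2\phi\le3/2$. Hence $\alpha\le1/2$, which means $\kappa^2\ge8/27$. ∎

### B.3 Proof of Lemma 3

We choose parameters in the order $L,\delta,D,\zeta,M,m$, with $\delta$ and $\zeta$ small and the others large. We set $R=2D\ge2$.

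**Late and early ages.** Each summand is at most $2\cdot\mathbf 1\{G_k\le2\sqrt m\}-1$. Let $L$ be an integer and suppose $n>Lm$. By Lemma 2(a), the expected sum is at most $18Am-Lm\,P(\tau>Lm)$. We may therefore assume $P(\tau>Lm)\le18A/L$.

Apply Lemma 2(a) to the walk restarted at time $Lm$. The later ages contribute at most $(18A)^2m/L$. Ages up to $K=\lceil\delta m\rceil$ contribute at most $2\delta m$. Choose $L$ and $\delta$ to make both bounds less than $\varepsilon m/3$. It remains to treat the ages $K<k\le n$, with $n\le Lm$. Let $\Pi$ be their contribution divided by $m$.

**A Lipschitz curve.** We work on the event $\{\tau>K\}$. There $z=W_K/\sqrt m$ has a sub-probability density bounded by $\delta^{-1/2}$, by (2). Let $\ell=(n-K)/m$. For $t\in(0,\ell]$, put

$$\omega(t)=\big(W_{K+\lceil mt\rceil}-W_K\big)/\sqrt m,$$

and let $\tilde b(t)$ be $b_{K+\lceil mt\rceil}/\sqrt m$ clipped to $[-D,D]$. Define

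$$\hat b(t)=\sup_{0<s\le\ell}\big(\tilde b(s)-M|t-s|\big).$$

This curve is $M$-Lipschitz on $[0,\ell]$, with $\tilde b\le\hat b\le D$.

By Donsker's theorem, we can couple $\omega$ with a Brownian motion $B$, independently of the first $K$ steps. For large $M$ and $m$, the event

$$\mathcal E_1=\big\{\sup|\omega-B|\le\zeta,\ \text{ and }\ |B_t-B_s|\le\zeta+M|t-s|\text{ for all }s,t\le L\big\}$$

has probability at least $1-\zeta$. By Kolmogorov's inequality, the event $\mathcal E_2=\{\max_{k\le Lm}|W_k|<D\sqrt m\}$ has probability at least $1-L/D^2$.

**Comparing hitting times.** Let $t_z$ be the infimum of times with $z+\omega\le\tilde b$. Let $\hat t_z$ be the infimum of times with $z+B\le\hat b$. Cap both at $\ell$. On $\mathcal E_1$, for every real $z$,

$$t_{z-3\zeta}-3D/M\le\hat t_z\le t_{z+\zeta}.$$

The right inequality follows from $\tilde b\le\hat b$. For the left one, suppose $z+B_t\le\hat b(t)$. Pick $s$ that attains the supremum in $\hat b(t)$ to within $\zeta$. Then $|s-t|\le3D/M$ and $z+\omega(s)\le\tilde b(s)+3\zeta$.

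The map $z\mapsto t_z$ is nondecreasing with values in $[0,L]$, so $\int(t_{z+\zeta}-t_{z-3\zeta})\,dz\le4\zeta L$. Since $z$ is independent of $(\omega,B)$ and has bounded density,

$$E\big[\,|\hat t_z-t_z|;\ \mathcal E_1,\ \tau>K\big]\le4\zeta L/\sqrt\delta+3D/M.\tag{13}$$

**Comparing the sums.** Let $\hat\Pi=\int_0^{\hat t_z}(1-z-B_t+\hat b(t))\,dt$. By (12), $E[\hat\Pi;\tau>K]\le\alpha P(\tau>\delta m)$.

On $\mathcal E_2$, clipping leaves the hitting time unchanged. Before that time, the clipped gap is at most both the original gap and $R$. So on $\mathcal E_1\cap\mathcal E_2$,

$$\Pi\le\hat\Pi+\zeta L+(2D+2)\,|\hat t_z-t_z|.$$

Off this event, $\Pi-\hat\Pi\le L(1+D+|z|+\sup_{t\le L}|B_t|)$. With $\rho=L/D^2+\zeta$, the Cauchy–Schwarz and Doob inequalities bound this contribution by $L\big((1+D)\rho+3\sqrt{L\rho}\big)$.

Now take $D$ large, then $\zeta$ small, then $M$ and $m$ large. By (13), the total error is less than $\varepsilon/3$. None of these choices depends on the curve or on $n$. ∎
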